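\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eu}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{The Worst-Case Transient of Deterministic Adaptive\\ Control Allocation with Bounded Effort}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive control allocator has to realize an $r$-dimensional command using $m$ actuators of unknown effectiveness. This paper determines, up to logarithmic factors, how the unavoidable sum of squared allocation errors grows with $r$ and $m$. Allocators are deterministic, commands are bounded, the input matrix is normalized, and the effectiveness values are constants in a fixed interval $[\delta,1]$ with $0<\delta<1$. The discrete allocator of Tohidi and Yildiz has a worst-case cost of order at least $r$ for every tuning. With exact measurements and a fixed limit on the actuator effort, the optimal cost on the worst input matrix is shown to be $1+\min\{\sqrt r,(m-r)^{1/3}\}$, up to logarithmic factors. It is attained by a short test sequence followed by gradient adaptation. For sufficiently many actuators, the square-root lower bound persists even if the effort limit grows polynomially in $r$.
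\end{abstract}

\section{Introduction}

Redundant actuators allow a system to keep operating when some of them lose effectiveness. The loss is usually unknown, so the requested forces and moments are not delivered exactly while the allocator adapts. The error accumulated during this period acts on the plant as an input disturbance. It is therefore natural to ask how this error scales with the size of the system.

Control allocation methods are surveyed in \cite{JohFos13}. Those that handle unknown effectiveness either estimate it \cite{CasGar10} or adapt the allocation map directly \cite{TohYil20}. Tohidi and Yildiz \cite{TohYil21} gave a direct law for sampled-data systems whose error converges to zero without persistency of excitation. For $r$ command channels, their Lyapunov argument bounds the sum of squared errors by a quantity of order $r$. Whether this can be improved is not addressed there.

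Limits on adaptive transients are known in other settings. Chen and Hazan \cite{CheHaz21} proved a lower bound that is exponential in the dimension when the state matrix is unknown, and Ho \cite{Ho26} found the exact worst-case peak for a scalar plant with an unknown pole. Both rely on amplification by unknown dynamics, which is absent from the allocation problem.

The closest quantitative results concern learning structured matrices from matrix-vector products. Amsel et al.\ \cite{Ams25} showed that about $\sqrt m$ randomized products suffice for a linear family of dimension $m$. Musco and Ramesh \cite{MusRam26} gave nearly matching bounds for every fixed sparsity pattern. Learning the allocation map by the method of \cite{Ams25}, or using \cite{TohYil21}, leads to a cost of about $\min\{r,\sqrt m\}$ for $m$ actuators. The lower bounds in \cite{Ams25,MusRam26} do not apply directly, because an allocator does not have to learn a prescribed matrix. It can drive each actuator separately and avoid those about which it knows little.

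In this paper, the optimal worst-case cost is shown to be
\[
1+\min\{\sqrt r,\ (m-r)^{1/3}\}
\]
up to logarithmic factors (Theorems \ref{thm:lower} and \ref{thm:upper}). This holds for deterministic allocators with exact measurements, bounded commands, a fixed effectiveness interval and a fixed effort limit, on the worst normalized input matrix of the given size. The law of \cite{TohYil21} costs order at least $r$ on every such matrix (Theorem \ref{thm:TY}). Its cost can thus always be reduced to about $\sqrt r$, and for $m-r\geq r^{3/2}$ no smaller power of $r$ can be guaranteed. The lower bound comes from an explicit actuator layout in which a loss of effectiveness is invisible to all past inputs, but diverts the next command into other channels. To the best of our knowledge, neither exponent has appeared before for this problem.

Section \ref{sec:2} fixes the notation and Section \ref{sec:3} defines the cost. The lower bounds are proved in Section \ref{sec:4}, and the allocator is designed in Section \ref{sec:5}. Section \ref{sec:6} treats measurement errors, and Section \ref{sec:7} gives a summary.

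\section{NOTATIONS}\label{sec:2}

The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the largest absolute entry of a vector $\|\cdot\|_\infty$. The distance to a subspace, $\dist$, is Euclidean for vectors and Frobenius for matrices. The standard basis vectors are $e_i$, Euler's number is $\eu$, and $\preceq$ is the semidefinite order. A sign vector is an element of $\{-1,1\}^s$. Expectations over finite sets are uniform.

Two published results are used.

\medskip\noindent
(F1) \emph{Bonami's inequality} \cite[Ch.~9]{ODo14}. If $w,z$ are independent uniform sign vectors, $H\in\R^{s\times s}$ and $p\geq2$, then $(\E|w^THz|^p)^{1/p}\leq p\|H\|_F$.

\medskip\noindent
(F2) \emph{Subadditivity of matrix cumulants} \cite[Lemma 3.4]{Tro12}. For finitely many independent bounded random symmetric matrices $Z_j$,
\[
\E\tr\exp\Big(\sum_jZ_j\Big)\leq\tr\exp\Big(\sum_j\log\E\exp Z_j\Big).
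\]

\section{PROBLEM STATEMENT}\label{sec:3}

Consider the plant of \cite{TohYil21},
\begin{equation}
x_p(k+1)=Ax_p(k)+B_vB\Lambda u(k),\qquad k=0,1,\dots,
\end{equation}
where $u\in\R^m$ is the actuator input, $B\in\R^{r\times m}$ is known and has rank $r\geq1$, and the diagonal effectiveness matrix $\Lambda$ is unknown. An outer controller issues the command $v(k)\in\R^r$. The allocation error and its cost are
\begin{equation}
y(k)=B\Lambda u(k)-v(k),\qquad J=\sum_{k=0}^\infty\|y(k)\|^2 .
\end{equation}

\begin{assumption}\label{as:1}
(i) $BB^T=I_r$. (ii) $\|v(k)\|\leq1$ for all $k$. (iii) $\Lambda$ is constant, with diagonal entries in $[\delta,1]$, where $\delta\in(0,1)$ is known. Such a $\Lambda$ is called admissible.
\end{assumption}

\begin{assumption}\label{as:2}
The allocator computes $u(k)$ as a deterministic function of $v(0),\dots,v(k)$ and of the measurements $B\Lambda u(j)$, $j<k$. This function may depend on $B$ and $\delta$, and its values satisfy $\|u(k)\|\leq U$, where $U\geq1/\delta$.
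\end{assumption}

No other restriction is placed on the allocator. The quantity to be determined is
\begin{equation}\label{eq:Jstar}
J^*(r,m)=\sup_B\ \inf_{\text{allocator}}\ \sup_{\Lambda,\,v}\ J ,
\end{equation}
whose dependence on $\delta$ and $U$ is suppressed. The results are expressed using
\begin{equation}
\rho=3+\min\{\sqrt r,(m-r)^{1/3}\},\qquad \mu=\frac{1-\delta}{1+\delta}.
\end{equation}

\begin{rem}
Assumption \ref{as:1}(i) fixes the coordinates in which commands and errors are measured. It is obtained by moving the factor $(BB^T)^{1/2}$ from $B$ into $B_v$. The measured signal is the same as in \cite{TohYil21}. The error studied there obeys $e(k+1)=A_me(k)+y(k)$. If $e(0)=0$ and $\|A_m\|<1$, then $\sum_k\|e(k)\|^2$ lies between $J/(1+\|A_m\|)^2$ and $J/(1-\|A_m\|)^2$, so the results also apply to that error.
\end{rem}

\begin{rem}
An effort of $1/\delta$ is needed to realize a unit command when $\Lambda=\delta I_m$. Without any effort limit, the allocator could keep $r$ independent columns of $B$, identify their effectiveness from one sample, and switch off all other actuators. The limit $U$ is what forces it to share the load.
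\end{rem}

\section{LIMITS OF ADAPTIVE CONTROL ALLOCATION}\label{sec:4}

\subsection{The direct adaptive law}

The allocator of \cite{TohYil21}, with either of its reference models, is
\begin{equation}\label{eq:TY}
u(k)=\theta^T(k)v(k),\qquad \theta(k+1)=\theta(k)-\frac{\Gamma v(k)y^T(k)B}{\sigma^2(k)},
\end{equation}
where $\Gamma=\Gamma^T$ is positive definite and $\sigma(k)\geq1$ is a normalizing signal.

\begin{thm}\label{thm:TY}
For every $B$ with $BB^T=I_r$, every $\Gamma$ and every $\theta(0)$, there are $\Lambda$ and $v$ satisfying Assumption \ref{as:1} for which (\ref{eq:TY}) gives $J\geq\mu^2r$.
\end{thm}

\begin{proof}
Let $v(0),\dots,v(r-1)$ be orthonormal eigenvectors of $\Gamma$, and let later commands be zero. Since $v^T(j)\Gamma v(k)=0$ for $j<k$, it follows that $u(k)=\theta^T(0)v(k)$. Hence $J=\|B\Lambda\theta^T(0)-I_r\|_F^2$. With $K=B\theta^T(0)$,
\begin{equation}\label{eq:two}
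\delta(K-I_r)-(\delta K-I_r)=(1-\delta)I_r .
\end{equation}
By the triangle inequality, one of $K-I_r$ and $\delta K-I_r$ has Frobenius norm at least $\mu\sqrt r$. Take $\Lambda=I_m$ or $\Lambda=\delta I_m$ accordingly.
\end{proof}

The same identity, with $Bu(0)$ and a unit command $v(0)$ in place of $K$ and $I_r$, applies to the first sample of any allocator. Therefore
\begin{equation}\label{eq:triv}
J^*(r,m)\geq\mu^2 .
\end{equation}

\subsection{A layout that hides the loss of effectiveness}

Let $s\geq2$ and $h\geq1$ be integers. Consider a subsystem with $h+1$ groups of $s$ channels, numbered $0,\dots,h$. Its $n=s(2s)^h$ actuators are indexed by
\[
\omega=(i,\beta_1,\dots,\beta_h)\in\Omega=\{1,\dots,s\}\times\{\pm e_1,\dots,\pm e_s\}^h,
\]
and its input matrix $B_0$ has the columns
\begin{equation}
\sqrt{s/n}\,(e_i,\beta_1,\dots,\beta_h)\in\R^{(h+1)s}.
\end{equation}
Each actuator thus drives one channel in every group. For uniform $\omega$, the vectors $e_i,\beta_1,\dots,\beta_h$ are independent with second moment $I_s/s$, and each $\beta_l$ has zero mean. Hence $B_0B_0^T=I$. For a sign vector $w$, define the unit command
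\[
v_w=(w/\sqrt s,0,\dots,0).
\]
To realize $v_w$, the actuators have to cancel each other in groups $1,\dots,h$. The next lemma shows that a limited number of linear measurements of the effectiveness cannot guarantee this for every $w$. The subspace $F$ represents those measurements.

\begin{lem}\label{lem:hide}
Let $U\geq1$, $\tau=(4U)^{-2/h}$ and $\varepsilon=1/(22h\ln n)$. Let $F\subset\R^\Omega$ be a subspace of dimension $d\leq3\tau s^2/(16h)$. For each sign vector $w$, let $u_w\in\R^\Omega$ satisfy $\|u_w\|\leq U$. Then there are a sign vector $w$ and $x\in F^\perp$, with $\|x\|_\infty\leq1$, such that
\begin{equation}\label{eq:hide}
\|B_0u_w-v_w\|^2+\|B_0\diag(x)u_w\|^2\geq\varepsilon^2 .
\end{equation}
\end{lem}

\begin{proof}
Suppose that (\ref{eq:hide}) fails for all such $w$ and $x$. Then both norms in it are always below $\varepsilon<1/4$. Put $\phi_w=\sqrt n\,u_w$, so that $\E_\omega\phi_w^2\leq U^2$ and, for every $x\in\R^\Omega$,
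\begin{equation}\label{eq:out}
B_0\diag(x)u_w=\sqrt s\;\E_\omega\big[x(\omega)\phi_w(\omega)\,(e_i,\beta_1,\dots,\beta_h)\big].
\end{equation}
Define $a(\omega)=\E_w[\phi_w(\omega)w]\in\R^s$. The coordinates of $w$ are orthonormal random variables, so Bessel's inequality gives
\begin{equation}\label{eq:a}
\E_\omega\|a\|^2\leq U^2 .
\end{equation}

\emph{Step 1: the matrices $a\beta_l^T$ are close to a fixed subspace.}
Fix $l\in\{1,\dots,h\}$. For a sign vector $z$, take the inner product of (\ref{eq:out}) with the unit vector that equals $z/\sqrt s$ in group $l$. This gives $\E_\omega[x\,\phi_w\,\beta_l^Tz]\leq\varepsilon$ for all $x\in F^\perp$ with $\|x\|_\infty\leq1$. By the duality of $\ell_1$ and $\ell_\infty$, there is a decomposition
\begin{equation}\label{eq:dec}
\phi_w(\omega)\,\beta_l^Tz=f_{w,z}(\omega)+g_{w,z}(\omega),\qquad f_{w,z}\in F,\quad \E_\omega|g_{w,z}|\leq\varepsilon .
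\end{equation}
Multiplying (\ref{eq:dec}) by $wz^T$ and averaging over $w$ and $z$, it is obtained that
\[
a(\omega)\beta_l^T=\E_{w,z}[f_{w,z}(\omega)wz^T]+G(\omega),\qquad G(\omega)=\E_{w,z}[g_{w,z}(\omega)wz^T].
\]
Expand $f_{w,z}$ in a basis of $F$, with coefficients $c_j(w,z)$. The first term on the right then lies in the span $\mathcal V_l$ of the $d$ matrices $\E_{w,z}[c_j(w,z)wz^T]$, which do not depend on $\omega$.

Choose $H_\omega$ with $\|H_\omega\|_F=1$ and $\tr(H_\omega^TG(\omega))=\|G(\omega)\|_F$. Using (\ref{eq:dec}), and (F1) with $p=\ln n\geq2$,
\begin{align}
\E_\omega\dist(a\beta_l^T,\mathcal V_l)
&\leq\E_\omega\|G\|_F=\E_{w,z}\E_\omega[g_{w,z}(\omega)\,w^TH_\omega z]\notag\\
&\leq\varepsilon\,\E_{w,z}\max_\omega|w^TH_\omega z|
\leq\varepsilon\,n^{1/p}p=\frac{\eu}{22h}<\frac1{8h}.\label{eq:s1}
\end{align}

\emph{Step 2: the vector $a$ is close to a small subspace determined by $\beta_l$.}
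Let $\Pi_l$ be the orthogonal projector onto $\mathcal V_l$. For $\beta\in\{\pm e_1,\dots,\pm e_s\}$, define the symmetric matrix $K_l(\beta)$ by
\[
\alpha^TK_l(\beta)\alpha=\|\Pi_l(\alpha\beta^T)\|_F^2,\qquad \alpha\in\R^s .
\]
Then $0\preceq K_l(\beta)\preceq I_s$ and $\E_\beta\tr K_l(\beta)=s^{-1}\sum_{i,j}\|\Pi_l(e_ie_j^T)\|_F^2\leq d/s$. Let $S_l(\beta)$ be spanned by the eigenvectors of $K_l(\beta)$ with eigenvalues above $3/4$. For every $\alpha$,
\[
\dist(\alpha\beta^T,\mathcal V_l)^2=\alpha^T(I_s-K_l(\beta))\alpha\geq\tfrac14\dist(\alpha,S_l(\beta))^2 .
\]
Together with (\ref{eq:s1}), these facts give
\begin{equation}\label{eq:s2}
\E_\omega\dim S_l(\beta_l)\leq\frac{4d}{3s}\leq\frac{\tau s}{4h},\qquad
\E_\omega\dist(a,S_l(\beta_l))<\frac1{4h}.
\end{equation}

\emph{Step 3: the $h$ independent subspaces are combined.}
Starting from $Q_0=T_0=I_s$, define the following matrices for $l=1,\dots,h$.
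\begin{itemize}
\item $P_l$ is the orthogonal projector onto $Q_{l-1}S_l(\beta_l)$. It depends only on $\beta_l$.
\item $Q_l$ is the orthogonal projector onto the span of those eigenvectors of $\E_\omega P_l$ that lie in the range of $Q_{l-1}$ and have eigenvalues at most $\tau$. It does not depend on $\omega$.
\item $T_l=Q_lP_lT_{l-1}$. It depends only on $\beta_1,\dots,\beta_l$.
\end{itemize}
The range of $\E_\omega P_l$ is contained in that of $Q_{l-1}$, and its trace is at most $\tau s/(4h)$ by (\ref{eq:s2}). Each step therefore removes at most $s/(4h)$ dimensions, and
\begin{equation}\label{eq:Q}
\tr Q_h\geq3s/4 .
\end{equation}
Since $P_l$ and $T_{l-1}$ are independent, induction gives
\begin{equation}\label{eq:T}
\E_\omega[T_lT_l^T]\preceq\tau^{l-1}Q_l(\E_\omega P_l)Q_l\preceq\tau^lI_s .
\end{equation}
Furthermore, $Q_lQ_{l-1}=Q_l$ implies
\[
Q_l-T_l=Q_l(I_s-P_l)Q_{l-1}+Q_lP_l(Q_{l-1}-T_{l-1}),
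\]
and $\|(I_s-P_l)Q_{l-1}a\|\leq\dist(a,S_l(\beta_l))$. Hence $\|(Q_h-T_h)a\|\leq\sum_l\dist(a,S_l(\beta_l))$, whose mean is below $1/4$ by (\ref{eq:s2}). The component $i$ of $\omega$ is independent of $T_h$. Using the Cauchy--Schwarz inequality, (\ref{eq:a}) and (\ref{eq:T}),
\begin{equation}\label{eq:small}
\E_\omega[e_i^TQ_ha]<\tfrac14+\big(\E_\omega\|T_h^Te_i\|^2\big)^{1/2}\big(\E_\omega\|a\|^2\big)^{1/2}
\leq\tfrac14+\tau^{h/2}U=\tfrac12 .
\end{equation}

\emph{Step 4: realizing the commands requires the opposite inequality.}
Apply (\ref{eq:out}) with $x\equiv1$ and consider group $0$. Since $\|B_0u_w-v_w\|<1/4$, it follows that $\sqrt s\,\E_\omega[\phi_we_i]=w/\sqrt s+\Delta_w$ with $\|\Delta_w\|\leq1/4$. By (\ref{eq:Q}),
\[
\E_\omega[e_i^TQ_ha]=\E_w\big[(Q_hw)^T\E_\omega[\phi_we_i]\big]
=\frac{\tr Q_h}{s}+\frac{\E_w[(Q_hw)^T\Delta_w]}{\sqrt s}\geq\frac34-\frac14=\frac12 .
\]
This contradicts (\ref{eq:small}).
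\end{proof}

\subsection{The lower bound for all deterministic allocators}

Several copies of the subsystem are now commanded one after another. The effectiveness of each copy is selected only when its turn comes, in a way that agrees with all earlier measurements. This is the resisting-oracle method of \cite{NemYud83}, used for control in \cite{CheHaz21}.

\begin{lem}\label{lem:adv}
Let $q,h,s$ be positive integers with $s\geq11h^2(4U)^{2/h}q$, and let $n=s(2s)^h$. If $r\geq(h+1)sq$ and $m-r\geq nq$, then
\[
J^*(r,m)\geq\frac{\mu^2q}{(22h\ln n)^2}.
\]
\end{lem}

\begin{proof}
Form a block diagonal matrix from $q$ copies of $B_0$, numbered $0,\dots,q-1$, and an identity matrix for the remaining channels. Append zero columns to obtain $B\in\R^{r\times m}$. Then $BB^T=I_r$. Fix an allocator and put $\lambda_0=(1+\delta)/2$. Copy $k$ will have the effectiveness matrix
\[
\lambda_0\big(I_n+\mu\diag(x_k)\big),\qquad \|x_k\|_\infty\leq1,
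\]
whose entries lie in $[\delta,1]$. All other actuators have effectiveness $\lambda_0$.

Suppose that $x_j$ and $v(j)$ have been selected for $j<k$, where $k<q$. Run the allocator through time $k-1$ with $x_j=0$ for $j\geq k$, and let $\bar u(j)$ be the part of $u(j)$ that enters copy $k$. The conditions
\begin{equation}\label{eq:inv}
B_0\diag(x)\bar u(j)=0,\qquad j<k,
\end{equation}
are linear in $x$. They state that $x\in F^\perp$ for a subspace $F$ with
\[
\dim F\leq(h+1)sq\leq\frac{2\tau s^2}{11h}\leq\frac{3\tau s^2}{16h},
\]
where $\tau$ is as in Lemma \ref{lem:hide}.

For each sign vector $w$, consider the command that equals $v_w$ on copy $k$ and zero elsewhere. Let $u_w$ be $\lambda_0$ times the input that the allocator would send to copy $k$ at time $k$ in response. Lemma \ref{lem:hide} provides $w$ and $x$. Select that command as $v(k)$. For $x_k=\pm x$, the error on copy $k$ at time $k$ is
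\[
(B_0u_w-v_w)\pm\mu B_0\diag(x)u_w .
\]
By (\ref{eq:hide}), the mean of the two squared norms is at least $\mu^2\varepsilon^2$. Select the sign that gives the larger one.

By (\ref{eq:inv}) and induction on time, changing $x_k$ from $0$ to $\pm x$ changes neither the measurements before time $k$ nor the inputs through time $k$. In particular, it preserves all earlier errors. After $q$ steps, a single constant $\Lambda$ and a single command sequence, continued by zeros, give $J\geq q\mu^2\varepsilon^2$.
\end{proof}

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold under Assumptions \ref{as:1} and \ref{as:2}.

\noindent (i) For all $m\geq r\geq1$,
\[
J^*(r,m)\geq\frac{c\,\mu^2\rho}{U^{4/3}\ln^2\rho}.
\]
(ii) If $h=\lceil\log_2(4U)\rceil$, $r\geq2$ and $m\geq2r^{h+1}$, then
\[
J^*(r,m)\geq\frac{c\,\mu^2\sqrt r}{h^{11/2}\ln^2r}.
\]
\end{thm}

\begin{proof}
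(i) Take $h=1$, $L=\lceil176U^2\rceil$, $q=\lfloor(\rho-3)/(2L^2)^{1/3}\rfloor$ and $s=Lq$. Suppose that $q\geq1$. Since $(2L^2)^{1/3}\geq(2L)^{1/2}$,
\[
2sq=2Lq^2\leq(\rho-3)^2\leq r,\qquad nq=2L^2q^3\leq(\rho-3)^3\leq m-r .
\]
Thus Lemma \ref{lem:adv} applies, with $\ln n\leq3\ln\rho$. Using (\ref{eq:triv}) when $q=0$, it follows in all cases that
\[
J^*(r,m)\geq\frac{\mu^2\max\{q,1\}}{(66\ln\rho)^2}.
\]
Finally, $(2L^2)^{1/3}\leq40U^{4/3}$ gives $\rho\leq83U^{4/3}\max\{q,1\}$.

(ii) Here $(4U)^{2/h}\leq4$. Take $q=\lfloor\sqrt{r/(88h^3)}\rfloor$ and $s=44h^2q$. If $q\geq1$, then $(h+1)sq\leq88h^3q^2\leq r$. In particular $2s\leq r$, and $nq=sq(2s)^h\leq r^{h+1}\leq m-r$. Thus Lemma \ref{lem:adv} applies, with $\ln n\leq2h\ln r$. Together with (\ref{eq:triv}),
\[
J^*(r,m)\geq\frac{\mu^2\max\{q,1\}}{(44h^2\ln r)^2},
\]
and $\max\{q,1\}\geq\frac12\sqrt{r/(88h^3)}$.
\end{proof}

\begin{rem}
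Part (ii) depends on $U$ only through its logarithm. For fixed $\delta$, a guarantee $J=O(r^{1/2-\epsilon})$ for all $m$ therefore requires an effort limit that is exponential in a positive power of $r$.
\end{rem}

\begin{rem}
The zero columns in Lemma \ref{lem:adv} only adjust the count $m$. One can instead split a column $b$ into $j$ columns $b/\sqrt j$ of equal effectiveness. These act as one actuator, whose input is no larger in norm, so the bound is unchanged.
\end{rem}

\section{ALLOCATOR DESIGN}\label{sec:5}

The allocator first applies a fixed list of test inputs, and then runs a gradient law initialized from the test data. The tests do not have to identify $\Lambda$. They only have to approximate
\[
M=B\Lambda B^T,\qquad \delta I_r\preceq M\preceq I_r,
\]
in the Frobenius norm.

\subsection{Adaptation}

Suppose that an admissible estimate $\hat\Lambda$ is available at time $k_0$, and put $\hat M=B\hat\Lambda B^T$. For use in Section \ref{sec:6}, let the measurement be $B\Lambda u(k)+\nu(k)$, so that $y(k)+\nu(k)$ is available. For $k\geq k_0$, use
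\begin{equation}\label{eq:law}
\begin{aligned}
u(k)&=B^TW(k)v(k),\qquad W(k_0)=\hat M^{-1},\\
W(k+1)&=\mathrm{Proj}\big(W(k)-(y(k)+\nu(k))v^T(k)\big),
\end{aligned}
\end{equation}
where $\mathrm{Proj}$ is the Frobenius projection onto $\{W:\|W\|\leq1/\delta\}$. This is the law (\ref{eq:TY}) with $\theta^T=B^TW$, $\Gamma=I_r$, $\sigma=1$ and an added projection. Its analysis is a standard Lyapunov argument, as in \cite{TohYil21}.

\begin{lem}\label{lem:grad}
Under Assumption \ref{as:1}, the law (\ref{eq:law}) satisfies $\|u(k)\|\leq1/\delta$ and
\[
\sum_{k\geq k_0}\|y(k)\|^2\leq2\delta^{-4}\|\hat M-M\|_F^2+4\delta^{-2}\sum_{k\geq k_0}\|\nu(k)\|^2 .
\]
\end{lem}

\begin{proof}
The input bound follows from $\|W(k)\|\leq1/\delta$. Consider $V(k)=\|W(k)-M^{-1}\|_F^2$, and put $\psi=(W-M^{-1})v=M^{-1}y$. Then $\psi^Ty\geq\|y\|^2$ and $\|\psi-y\|\leq(\delta^{-1}-1)\|y\|$. The projection is onto a convex set containing $M^{-1}$, so it does not increase $V$. Since $\|v\|\leq1$,
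\begin{align*}
V(k+1)-V(k)&\leq-2\psi^T(y+\nu)+\|y+\nu\|^2\\
&\leq-\|y\|^2+2(\delta^{-1}-1)\|y\|\|\nu\|+\|\nu\|^2
\leq-\tfrac12\|y\|^2+2\delta^{-2}\|\nu\|^2 .
\end{align*}
Sum over $k$, and use $V(k_0)=\|\hat M^{-1}(M-\hat M)M^{-1}\|_F^2\leq\delta^{-4}\|\hat M-M\|_F^2$.
\end{proof}

\subsection{Test inputs}

In the tests of the next lemma, each actuator is driven in proportion to the norm of its column, with a sign determined by a hyperplane. Inequality (\ref{eq:bessel}) below is a case of the inequality behind Nesterov's $\pi/2$ theorem \cite{Nes98}. The use of $\eu^\zeta-1-\zeta$ to remove the dependence on the number of columns follows \cite{HsuKakZha12}.

\begin{lem}\label{lem:test}
Let $C\in\R^{r\times m_C}$ have nonzero columns $b_1,\dots,b_{m_C}$, with $\|C\|\leq1$, and put $\kappa=\|C\|_F^2$. For every integer $t\geq1$, there are unit vectors $\eta_1,\dots,\eta_t$ such that, simultaneously for all diagonal $X$ with $\|X\|\leq1$,
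\begin{equation}\label{eq:test}
\|CXC^T\|_F^2\leq\frac{3\kappa}{t}\Big(\ln(2+t\kappa)+\sum_{j=1}^t\|CX\eta_j\|^2\Big).
\end{equation}
\end{lem}

\begin{proof}
Let $g\in\R^r$ be a standard Gaussian vector, and define
\[
D=\diag\big(\sgn(b_i^Tg)\big),\qquad R=DC^TCD,\qquad \bar R=\E R .
\]
Almost surely, $D^2=I$, $0\preceq R\preceq I$ and $\tr R=\kappa$. Let $\ell$ be the vector with entries $\|b_i\|$, and put $\xi=X\ell$, so that $\|\xi\|^2\leq\kappa$. Since $\E[\sgn(b_i^Tg)g]=\sqrt{2/\pi}\,b_i/\|b_i\|$, it follows that $\E[CD\xi g^T]=\sqrt{2/\pi}\,CXC^T$. Bessel's inequality for the coordinates of $g$ gives
\begin{equation}\label{eq:bessel}
\xi^T\bar R\xi=\E\|CD\xi\|^2\geq\frac2\pi\|CXC^T\|_F^2 .
\end{equation}

Take $t$ independent copies $(D_j,R_j)$ of $(D,R)$. With $\gamma=1-1/\eu$, define
\[
Z=\gamma t\bar R-\sum_{j=1}^tR_j .
\]
Since $\eu^{-\zeta}\leq1-\gamma\zeta$ on $[0,1]$,
\[
\log\E\exp(-R)\preceq\E\exp(-R)-I\preceq-\gamma\bar R .
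\]
Applying (F2), with $\gamma t\bar R$ as a deterministic summand, gives $\E\tr\exp Z\leq m_C$. Also $\tr Z=-t\kappa/\eu$. Hence there is a realization, independent of $X$, for which every $D_j^2=I$ and
\[
\tr(\exp Z-I-Z)\leq t\kappa/\eu .
\]
The function $\eu^\zeta-1-\zeta$ is nonnegative, so it is at most $t\kappa/\eu$ at each eigenvalue $\zeta$ of $Z$. Using $\zeta\leq\eu^{\zeta-1}$, this gives $\eu^\zeta\leq(\eu+t\kappa)/(\eu-1)\leq2+t\kappa$. Therefore
\begin{equation}\label{eq:Z}
\gamma t\,\xi^T\bar R\xi\leq\kappa\ln(2+t\kappa)+\sum_{j=1}^t\xi^TR_j\xi .
\end{equation}
Set $\eta_j=D_j\ell/\sqrt\kappa$. These are unit vectors, and $\xi^TR_j\xi=\kappa\|CX\eta_j\|^2$. Since $2\gamma/\pi>1/3$, inequalities (\ref{eq:bessel}) and (\ref{eq:Z}) give (\ref{eq:test}).
\end{proof}

\subsection{The complete allocator}

Before Lemma \ref{lem:test} is used, the actuators that are easy to identify are removed. A related peeling idea is used for sparse matrices in \cite{MusRam26}.

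Ignore the zero columns of $B$. For $j=1,2,\dots$, let $\mathcal I_j$ index a maximal linearly independent set among the columns outside $\mathcal I_1\cup\dots\cup\mathcal I_{j-1}$. Put $t=\lceil\rho\sqrt{\ln\rho}\,\rceil$, and let $C$ consist of the columns outside $\mathcal I_1\cup\dots\cup\mathcal I_t$. The allocator proceeds as follows.
\begin{enumerate}
\item For each nonempty $\mathcal I_j$ with $j\leq t$, apply the input that equals $|\mathcal I_j|^{-1/2}$ on $\mathcal I_j$ and zero elsewhere.
\item If $C$ is nonempty, apply the $t$ inputs of Lemma \ref{lem:test} to its actuators, and zero to the others.
\item Choose, by any fixed rule, an admissible $\hat\Lambda$ that reproduces all these measurements. Then run (\ref{eq:law}).
\end{enumerate}
The test inputs depend only on $B$ and are fixed offline. Finding $\hat\Lambda$ is a linear feasibility problem, which has the true $\Lambda$ as a solution.

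\begin{thm}\label{thm:upper}
Under Assumption \ref{as:1} and with exact measurements, this allocator satisfies $\|u(k)\|\leq1/\delta$ for all $k$, and
\[
J\leq46\,\delta^{-4}\rho\sqrt{\ln\rho}.
\]
Consequently, for all $m\geq r\geq1$ and $U\geq1/\delta$,
\begin{equation}\label{eq:main}
\frac{c\,\mu^2}{U^{4/3}}\,\frac{\rho}{\ln^2\rho}\ \leq\ J^*(r,m)\ \leq\ \frac{46}{\delta^4}\,\rho\sqrt{\ln\rho}.
\end{equation}
\end{thm}

\begin{proof}
Since $\rho\geq3$, we have $\rho\leq t\leq\min\{\rho^2,2\rho\sqrt{\ln\rho}\}$. There are at most $2t$ tests. Each has a unit input, and hence a squared error of at most $4$. Their total cost is at most $16\rho\sqrt{\ln\rho}$.

The number $|\mathcal I_j|$ is the rank of the columns that remain at stage $j$. These numbers are nonincreasing, and $|\mathcal I_1|=r$. Thus
\[
t\,|\mathcal I_{t+1}|\leq|\mathcal I_2|+\dots+|\mathcal I_{t+1}|\leq m-r .
\]
Since $CC^T\preceq BB^T=I_r$ and $t\geq\rho$,
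\[
\kappa=\|C\|_F^2\leq\operatorname{rank}C=|\mathcal I_{t+1}|\leq\min\Big\{r,\frac{m-r}{t}\Big\}\leq\rho^2 .
\]

By linear independence, the first group of tests forces $\hat\Lambda$ and $\Lambda$ to agree on $\mathcal I_1\cup\dots\cup\mathcal I_t$. If $C$ is empty, then $\hat M=M$. Otherwise $\hat M-M=CXC^T$, where $X$ is the restriction of $\hat\Lambda-\Lambda$ to the actuators of $C$. The second group of tests gives $CX\eta_j=0$ for all $j$. By (\ref{eq:test}),
\[
\|\hat M-M\|_F^2\leq\frac{3\rho^2}{t}\ln(2+\rho^4)\leq15\rho\sqrt{\ln\rho}.
\]
Lemma \ref{lem:grad} gives the input bound and limits the remaining cost to $30\delta^{-4}\rho\sqrt{\ln\rho}$. The left side of (\ref{eq:main}) is Theorem \ref{thm:lower}(i).
\end{proof}

\begin{rem}
The bound holds for every command sequence in the unit ball, including those generated by feedback. It implies $y(k)\to0$ without persistency of excitation. Unlike (\ref{eq:TY}), the allocator uses an estimate and disregards the command during the tests. The improvement concerns growth with dimension. No advantage is claimed for a system as small as the aircraft model in \cite{TohYil21}, where $r=3$ and $m=4$.
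\end{rem}

\section{MEASUREMENT ERRORS}\label{sec:6}

Let the allocator now receive $B\Lambda u(k)+\nu(k)$, where $\sum_k\|\nu(k)\|^2\leq N$ and $N$ is known. Define $J_N^*(r,m)$ as in (\ref{eq:Jstar}), with the inner supremum also taken over $\nu$. For errors of fixed positive energy, the square-root rate remains attainable, whereas the benefit of a small $m-r$ is lost.

\begin{thm}\label{thm:noise}
Under Assumptions \ref{as:1} and \ref{as:2} with these measurements, for all $m\geq r\geq1$ and $0<N\leq r$,
\[
\frac{\mu^2}{2U}\sqrt{rN}\ \leq\ J_N^*(r,m)\ \leq\ \frac{36}{\delta^4}\sqrt{r\,(N+\ln(3r))}.
\]
In particular, for fixed $\delta$ and $U$, the cost has exact order $\sqrt{rN}$ when $\ln(3r)\leq N\leq r$.
\end{thm}

\begin{proof}
Put $\chi=\sqrt{r(N+\ln(3r))}$ and $t=\lceil\chi\rceil$. Then $N\leq\chi$, $t\leq2\chi$ and $t\leq2r$, so that $\ln(2+tr)\leq2\ln(3r)$. Apply the $t$ tests of Lemma \ref{lem:test} to all nonzero columns of $B$, for which $\kappa=r$. Choose an admissible $\hat\Lambda$ whose squared residuals sum to at most $N$. The true $\Lambda$ is such a matrix, so the triangle inequality bounds the sum in (\ref{eq:test}) by $4N$ for the difference $\hat\Lambda-\Lambda$. Therefore
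\[
\|\hat M-M\|_F^2\leq\frac{3r}{t}\big(2\ln(3r)+4N\big)\leq12\chi .
\]
Running (\ref{eq:law}) afterwards gives $J\leq8\chi+24\delta^{-4}\chi+4\delta^{-2}N\leq36\delta^{-4}\chi$.

For the lower bound, take $B=[I_r\ \ 0]$ and $q=\lceil\sqrt{rN}/(2U)\rceil$, so that $q-1\leq r/2$. Until a channel $i$ is selected, its measurement is reported as $u_i(k)$. At each time $k<q$, select a new channel $i$ with the least past input energy. This energy satisfies
\[
\sum_{j<k}u_i^2(j)\leq\frac{kU^2}{r-k}\leq\frac{2kU^2}{r}.
\]
Issue $v(k)=e_i$. By the scalar form of (\ref{eq:two}), an effectiveness $\lambda_i\in\{\delta,1\}$ can be chosen with $|\lambda_iu_i(k)-1|\geq\mu$. From time $k$ on, report this channel exactly. Its earlier reports are explained by the errors $\nu_i(j)=(1-\lambda_i)u_i(j)$. Actuators that are never selected have effectiveness one, and commands from time $q$ on are zero. The total energy of $\nu$ is at most
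\[
\sum_{k<q}\frac{2kU^2}{r}=\frac{q(q-1)U^2}{r}\leq\frac{2(q-1)^2U^2}{r}\leq N,
\]
and $J\geq\mu^2q$.
\end{proof}

\section{Summary}\label{sec:7}

For deterministic allocators with exact measurements, a fixed effectiveness interval and a fixed effort limit, the optimal worst-case sum of squared allocation errors is $1+\min\{\sqrt r,(m-r)^{1/3}\}$, up to logarithmic factors. The law of \cite{TohYil21} costs order at least $r$. A projected version of it reaches the optimal exponents when it is initialized by a short test sequence. A factor of order $\ln^{5/2}\rho$ remains between the two sides of (\ref{eq:main}), and the dependence on $\delta$ and $U$ has not been optimized. The expected cost of randomized allocators is not determined here.

\begin{thebibliography}{99}

\bibitem{JohFos13}
T.~A. Johansen and T.~I. Fossen.
Control allocation---a survey.
\emph{Automatica}, 49(5):1087--1103, 2013.

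\bibitem{CasGar10}
A.~Casavola and E.~Garone.
Fault-tolerant adaptive control allocation schemes for overactuated systems.
\emph{International Journal of Robust and Nonlinear Control}, 20(17):1958--1980, 2010.

\bibitem{TohYil20}
S.~S. Tohidi, Y.~Yildiz, and I.~Kolmanovsky.
Adaptive control allocation for constrained systems.
\emph{Automatica}, 121:109161, 2020.

\bibitem{TohYil21}
S.~S. Tohidi and Y.~Yildiz.
Discrete adaptive control allocation.
arXiv:2101.10675, 2021.

\bibitem{CheHaz21}
X.~Chen and E.~Hazan.
Black-box control for linear dynamical systems.
In \emph{Conference on Learning Theory}, 2021. arXiv:2007.06650.

\bibitem{Ho26}
D.~Ho.
Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty.
arXiv:2608.13651, 2026.

\bibitem{Ams25}
N.~Amsel, P.~Avi, T.~Chen, F.~Duman Keles, C.~Hegde, C.~Musco, C.~Musco, and D.~Persson.
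Query efficient structured matrix learning.
arXiv:2507.19290, 2025.

\bibitem{MusRam26}
C.~Musco and I.~Ramesh.
Nearly instance optimal sparse matrix approximation from matrix-vector products.
arXiv:2606.12179, 2026.

\bibitem{ODo14}
R.~O'Donnell.
\emph{Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem{Tro12}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12(4):389--434, 2012.

\bibitem{NemYud83}
A.~S. Nemirovsky and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem{Nes98}
Yu.~Nesterov.
Semidefinite relaxation and nonconvex quadratic optimization.
\emph{Optimization Methods and Software}, 9:141--160, 1998.

\bibitem{HsuKakZha12}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
Tail inequalities for sums of random matrices that depend on the intrinsic dimension.
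\emph{Electronic Communications in Probability}, 17(14):1--13, 2012.

\end{thebibliography}

\end{document}
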